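# Reducing T-step Reinforcement Learning to Noise-Free Weak Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Langford and Zadrozny showed that, with a generative model, classifiers of error rate $\epsilon$ yield a policy within $\frac{T+1}{2}\epsilon$ of optimal. We give a reduction under which any error rate $\epsilon<\frac12$ yields a policy within any chosen $\delta$ of optimal. With high probability every label it produces is the unique optimal action, so the learner need not tolerate noise or represent anything but the optimal policy. If the learner takes $m$ examples, the reduction calls the generative model $2^Tm/\delta^p$ times for any fixed $p>2$, up to factors polynomial in $T$, in $1/(\frac12-\epsilon)$ and in logarithms. A lower bound of $\Omega(2^Tm/(T\delta)^2)$ shows that this is nearly the best possible.

## 1 Introduction

How little can we ask of a classifier learner and still obtain a globally near-optimal policy? The reduction RLGen of Langford and Zadrozny [15] turns a two-action problem of horizon $T$ into $T$ classification problems, at $O(2^T)$ calls to a generative model per example. Their learning translation theorem says that error rate $\epsilon$ on each problem implies
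$$\eta(\pi^*)-\eta(\pi)\le \tfrac{T+1}{2}\,\epsilon ,$$
where $\eta\in[0,1]$ is the average reward. There are three reasons to want more.

1. The bound is informative only for $\epsilon=O(1/T)$.
2. Such an error rate may be unattainable, because RLGen chooses its labels in hindsight on a sampled tree.
3. The labels are biased, so a better classifier can be a worse policy.

Two steps suffice to see the last two points. Let the first step pay nothing. After first action 0, the second step pays $3/5$. After first action 1, either second action pays 0 or 1 by a fair coin. Action 0 is optimal. Yet RLGen labels the start state 1 with probability $3/4$ and weight $1/2$, and labels it 0 with probability $1/4$ and weight $3/10$. On the reweighted problem, the best classifier has error $1/6$ and the optimal policy has error $5/6$.

We remove all three difficulties and keep the cost proportional to $2^Tm$. Our reduction labels a state only when it can certify the optimal action there. The main work is to show that declining to label the other states does not make errors grow exponentially with the horizon.

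As a consequence, any efficient PAC learner for a class containing the optimal policy's classifiers gives a reinforcement learning algorithm whose running time is $2^T$ times a polynomial.

### 1.1 Past Work

The closest result is the theorem of [15] quoted above. Its sequel [16] relates reward to performance on cost-sensitive subproblems, and offers guidelines for generating their examples.

Trajectory trees [12] already show that $2^T$ times a polynomial number of samples suffices for a policy class of bounded VC dimension. That method optimizes jointly over whole policies, which a classifier learner does not do. An exponential in $T$ is unavoidable even when the optimal policy is linear [5].

Conservative policy iteration [10], PSDP [1], classification-based policy iteration [14, 17] and boosting for reinforcement learning [4] are reductions to supervised learning. They ask the learner to imitate the action that is greedy for the *current* policy. Their global guarantees therefore involve a coverage condition and the ability to represent those greedy policies. Krishnamurthy, Li and Sekhari [13] show that the first two methods can fail when only the optimal policy is representable. We need neither assumption.

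One could also obtain correct labels from a planner. Sparse sampling [11] costs $(T/\delta)^{O(T)}$ per label. Recursive multilevel estimators [2, 21], which build on [9], improve the dependence on $\delta$ but pay a further constant factor at each level of nesting. We use such an estimator on only a small fraction of the timesteps, which keeps the base of the exponential at 2.

Several other ingredients are borrowed: backward training [1], forward training [20], discarding states with no clear winner [14], $L^p$ error propagation [18], randomizing the precision of an estimate [19], and boosting with a compression bound [6, 7, 8]. The new elements are the certificate and the planning at random timesteps that keeps it small (Lemmas 3 and 4).

## 2 Elements of the Reduction

### 2.1 Definitions

The setting is that of [15]. An MDP has an arbitrary measurable state space, actions $\{0,1\}$, and a reward $R(s)\in[0,1]$ for entering state $s$. Actions are taken at times $0,\dots,T-1$, and
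$$\eta(\pi)=E^\pi\Big[\frac1T\sum_{t=1}^TR(s_t)\Big].$$
A call to the generative model draws either a start state, or a successor of a given state and action together with its reward. Without loss of generality, a state records its timestep.

With $s'$ the successor of $(s,a)$, write
$$P_af(s)=E[f(s')],\qquad \mathcal T_af(s)=E[R(s')/T+f(s')].$$
The optimal values are $V_T^*=0$, $Q_t^*(s,a)=\mathcal T_aV^*_{t+1}(s)$ and $V_t^*=\max_aQ_t^*(\cdot,a)$. Telescoping gives the performance difference identity [10]:
$$\eta(\pi^*)-\eta(\pi)=\sum_{t<T}E^\pi\big[V_t^*(s_t)-Q_t^*(s_t,a_t)\big].\tag{1}$$

A *learner* maps $m$ independent examples, and fresh random bits, to a classifier. The *error rate* of that classifier is measured on the distribution that supplied the examples. A classification problem for step $t$ is *clean* if each of its examples $(s,y)$ has $Q_t^*(s,y)>Q_t^*(s,1-y)$. The optimal policy has zero error on every clean problem.

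Fix $p>2$. Unspecified constants depend only on $p$. The error rate is $\epsilon=\frac12-\gamma\in(0,\frac12)$, the target accuracy is $\delta\in(0,1)$, and the failure probability is $\beta\in(0,1)$. Put $L=T+\ln\frac{m}{\gamma\delta\beta}$. The notation $O^*$ hides a polynomial in $L$.

Let $E^{\rm u}$ denote expectation under uniformly random actions. For $f\ge0$ defined on time-$t$ states, let
$$\|f\|_t=\big(2^tE^{\rm u}f(s_t)^p\big)^{1/p}.$$
No policy takes an action with more than twice its uniform probability. By Jensen's inequality, every policy $\nu$, every $u\ge t$ and every $f\ge0$ therefore satisfy
$$E^\nu[f(s_u)\mid s_t=s]\le\big(2^{u-t}E^{\rm u}[f(s_u)^p\mid s_t=s]\big)^{1/p}.\tag{2}$$
It follows that
$$\big\|E^\nu[f(s_u)\mid s_t=\cdot\,]\big\|_t\le\|f\|_u,\qquad E^\nu f(s_u)\le\|f\|_u.\tag{3}$$

### 2.2 From partially labeled classification to weak classification

Suppose we can draw pairs $(s,y)$ with $y\in\{0,1,\bot\}$, where $\bot$ means "no label". The following standard form of boosting, which we call **Vote**, handles such data.

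Draw $n$ pairs and give each labeled pair weight 1. In each of $K$ rounds, train a classifier on $m$ examples drawn in proportion to the weights. Then multiply the weight of each pair by $1+2\gamma$ if it is misclassified and by $1-2\gamma$ otherwise. Return the majority vote $h$ of the $K$ classifiers, or $h\equiv0$ if no pair was labeled.

**Lemma 1.** *Let $K\ge\frac{\ln n}{2\gamma^2}$ and $n\ge mK+\frac1\theta\big(mK\ln n+\ln\frac2{\beta'}\big)$. With probability at least $1-\beta'$ the following holds: if all the classifiers have error rate at most $\frac12-\gamma$, then $\Pr[y\neq\bot,\ h(s)\ne y]\le\theta$.*

*Proof.* Under the hypothesis, each round multiplies the total weight by at most $1-4\gamma^2$. A pair misclassified in at least half the rounds ends with weight at least $(1-4\gamma^2)^{K/2}$. The number of such pairs is thus at most $n(1-4\gamma^2)^{K/2}<1$, so $h$ fits every labeled pair.

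Fix the learner's random bits. Each sequence of $mK$ sample indices determines at most one vote, and that vote is independent of the pairs not indexed. If its error probability exceeds $\theta$, it fits those pairs with probability at most $e^{-\theta(n-mK)}$. A union bound over the $n^{mK}$ sequences and the constant classifier finishes the proof. ∎

### 2.3 Planning with occasional control

Suppose that at each time $u$ a planner chooses the action with probability $\alpha_u$, and a fixed classifier $\pi_u$ chooses it otherwise. The planner's optimal value is given by $Z_T=0$ and
$$Z_u(s)=\alpha_u\max_a\mathcal T_aZ_{u+1}(s)+(1-\alpha_u)\mathcal T_{\pi_u(s)}Z_{u+1}(s).\tag{4}$$
The cost of estimating it is exponential only in the expected number of controlled steps.

**Lemma 2.** *There is a constant $\kappa\ge1$ such that, for $\tau,\zeta\in(0,1)$, the value $\mathcal T_aZ_{t+1}(s)$ can be estimated within $\tau$, with probability at least $1-\zeta$, at an expected cost of*
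$$O\Big(T\tau^{-p}\ln(2/\zeta)\,\exp\big(\kappa\textstyle\sum_{t<u<T}\alpha_u\big)\Big)\ \text{calls.}$$

*Proof.* Write $q_u(s,a)=\mathcal T_aZ_{u+1}(s)$, $M_u=\max_aq_u(\cdot,a)$ and $M_T=0$. A *leg* from $(s,a)$ at time $u$ begins by taking action $a$. At each later time $v<T$ it stops with probability $\alpha_v$ and otherwise follows $\pi_v$. It stops at $T$ at the latest. If it stops at time $v$ in state $s'$ with normalized reward $Y$, then
$$q_u(s,a)=E[Y+M_v(s')].$$

By backward induction on $u$, we construct for every $\ell\ge0$ an estimator $\hat M_u^\ell(s)$ of $M_u(s)$ with root mean square error at most $2^{-\ell}$ and expected cost at most $k_u2^{p\ell}$. If $u=T$ or $\ell=0$, use zero, and set $k_T=0$. Otherwise put
$$\sigma=\sum_{r\ge0}2^{-(p/2-1)r},\qquad N_i=\big\lceil9\sigma\,2^{(1+p/2)(\ell+1-i)}\big\rceil .$$
Estimate $q_u(s,a)$ by the sum of

- the average of $N_0$ copies of $Y$, and
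- for each $i=1,\dots,\ell+1$, the average of $N_i$ copies of $\hat M_v^i(s')-\hat M_v^{i-1}(s')$.

Every copy uses a fresh leg and fresh randomness.

The expectations telescope, so the bias is at most $2^{-(\ell+1)}$. A copy at level $i\ge0$ has second moment at most $9\cdot4^{-i}$, so the variance is at most $\sum_i9\cdot4^{-i}/N_i\le4^{-(\ell+1)}$. The mean square error is thus at most $4^{-\ell}/2$. The maximum of the estimates for the two actions has mean square error at most $4^{-\ell}$, and we take it as $\hat M_u^\ell(s)$.

The expected cost is at most
$$2\sum_iN_i\big(T+2\cdot2^{pi}Ek_v\big)\le\kappa\,(T+Ek_v)\,2^{p\ell},\qquad \kappa=72\cdot2^p\sigma^2 .$$
So we may take $k_u=\kappa(T+\bar k_{u+1})$, where $\bar k_T=0$ and $\bar k_u=\alpha_uk_u+(1-\alpha_u)\bar k_{u+1}$. Then $T+\bar k_u\le(1+\kappa\alpha_u)(T+\bar k_{u+1})$, which gives $k_t\le\kappa T\exp(\kappa\sum_{t<u<T}\alpha_u)$.

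Finally, take the least $\ell$ with $2^{-\ell}\le\tau/2$ and return the median of $O(\ln(2/\zeta))$ independent estimates of $q_t(s,a)$. ∎

## 3 RL with a Generative Model and Certified Labels (RLCert)

We learn $\pi_{T-1},\dots,\pi_0$ in that order. The labels for step $t$ are computed with the help of the later classifiers. Those classifiers are imperfect, so we also estimate a bound on the damage they can do.

**Values.** Let $\alpha=(\ln2)/(2\kappa)$. Divide time into blocks by setting $t_0=T$ and
$$t_j=\max\{0,\ t_{j-1}-1-\lfloor\alpha(T-t_{j-1})\rfloor\},$$
until $t_J=0$. Block $j$ consists of the times $t_j\le t<t_{j-1}$. Before the last block, $T-t_j$ grows by a factor of at least $1+\alpha$ each time, so $J=O(1+\log T)$.

Let $W_t$ be the value (4) when every $\alpha_u$ equals $\alpha$. For $t$ in block $j$, give the planner full control until the end of the block:
$$U^j_{t_{j-1}}=W_{t_{j-1}},\qquad Q_t(s,a)=\mathcal T_aU^j_{t+1}(s),\qquad U^j_t=\max_aQ_t(\cdot,a).$$
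Define
$$\Delta_t(s)=Q_t(s,1)-Q_t(s,0),\qquad G_j=U^j_{t_j}-W_{t_j}\in[0,1].$$
Thus $G_j$ is the value lost by having only occasional control in block $j$.

For both $Q_t$ and $W_t$, the control probabilities after time $t$ sum to at most $2\alpha(T-t)$. The exponential factor in Lemma 2 is therefore at most $2^{T-t}$ when estimating $\Delta_t$, and at most $2^{T-t_j}$ when estimating $G_j$.

**Thresholds.** Let $\chi<1$ be the $\ell^{p/(p-1)}$ norm of $(\alpha,1-\alpha)$, and set
$$C=\frac4{1-\chi},\qquad\Lambda=2+4C,\qquad\xi=\frac{\delta}{100\,T^2\Lambda^J},\qquad\tau_0=2^{-T/p}\xi .$$
Since $J=O(1+\log T)$, we have $1/\xi=O^*(1/\delta)$.

A *random threshold* is $\tau=\max\{\tau_0,\omega^{1/p}\}$ with $\omega$ uniform on $[0,1]$. It satisfies
$$\Pr[\tau\le x]=x^p\quad(\tau_0\le x\le1),\qquad E\tau^{-p}=1+p\ln(1/\tau_0)=O(L).\tag{5}$$

**Labels.** There are three procedures. All estimates use Lemma 2 with a failure probability $\zeta$ that is fixed in Section 3.1. In Test and Label, $s$ is a state at a time $t$ in block $j$.

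- **Flag**$_i(s)$, for a state at time $t_i$. Draw a random threshold $\tau$. If $\tau=\tau_0$, return 1. Otherwise estimate $G_i(s)$ within $\tau/4$. Return 1 if the estimate is at least $3\tau/4$, and 0 if not.

- **Test**$(s,x)$. Put $N=12x^{-p}\ln(1/\zeta)$ and $w_i=2^{p(j-i)}2^{t_i-t}$. For each $1\le i<j$, run $\lceil Nw_i\rceil$ uniformly random rollouts from $s$ to time $t_i$, and let $f_i$ be the average of Flag$_i$ over their endpoints. Pass if $\sum_iw_if_i\le x^p/2$.

- **Label**$(s,\tau)$. Compute an estimate $\hat\Delta$ of $\Delta_t(s)$ within $\tau/4$. If $|\hat\Delta|\ge3\tau/4$ and Test$(s,\tau/2)$ passes, return the action that $\hat\Delta$ favors. Otherwise return $\bot$.

Labeling at time $t$ uses only the classifiers for times $t_{j-1}$ and later, which have already been learned.

**Algorithm RLCert**(generative model, learner, $m,\gamma,\delta,\beta$)

For $t=T-1,\dots,0$:

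1. Draw $n_t$ independent time-$t$ states by acting uniformly at random from the start.
2. Give each state $s$ the label Label$(s,\tau)$, with a fresh random threshold $\tau$.
3. Let $\pi_t$ be the result of Vote on these pairs.

Output the nonstationary policy $\pi=(\pi_0,\dots,\pi_{T-1})$.

We choose $K$ and $n_t$ to satisfy Lemma 1 with $\theta=2^{-t}\xi^p$ and $\beta'=\beta/(4T)$. It suffices to take $K=O(L/\gamma^2)$ and $n_t=O(mKL\,2^t\xi^{-p})$.

### 3.1 Analysis

**Theorem 1.** *(Weak Learning Translation) For every MDP and every learner, RLCert trains $O(TL/\gamma^2)$ classifiers and makes an expected*
$$O^*\!\Big(\frac{2^T\,m}{\gamma^2\,\delta^p}\Big)$$
*calls to the generative model. With probability at least $1-\beta$, both of the following hold.*

1. *Every problem given to the learner is clean.*
2. *If all the classifiers have error rate at most $\epsilon=\frac12-\gamma$, then $\eta(\pi^*)-\eta(\pi)\le\delta$.*

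The error rate now affects only the amount of work. Table 1 compares this with [15] and with the lower bound of Section 4.

| Reduction | Labels | Loss in reward | Calls to the generative model |
|---|---|---|---|
| RLGen [15] | best in hindsight | $\frac{T+1}2\epsilon$ | $O(2^Tm)$ |
| RLCert, fixed $\epsilon<\frac12$ | optimal | $\delta$ | $O^*(2^Tm/\delta^p)$, any $p>2$ |
| Any reduction, $\epsilon=\frac14$ | optimal | $\delta\le\frac1{32T}$ | $\Omega(2^Tm/(T\delta)^2)$ |

**Table 1.** Guarantees and costs for a learner that takes $m$ examples.

We first dispose of estimation failures. The *ideal run* is the algorithm with two corrections.

The first correction replaces any estimate that misses its tolerance by the true value. Let $g_i(s)$ be the probability that Flag$_i(s)$ then returns 1. A threshold $\tau>\tau_0$ produces a 1 if $\tau\le G_i(s)$, and only if $\tau\le2G_i(s)$. By (5),
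$$G_i^p\le g_i\le\tau_0^p+(2G_i)^p.\tag{6}$$

For $t_j\le t\le t_{j-1}$, define the *certificate*
$$B^j_t(s)=\Big(\sum_{1\le i<j}2^{p(j-i)}\,2^{t_i-t}\,E^{\rm u}[g_i(s_{t_i})\mid s_t=s]\Big)^{1/p}.$$
In Test, $N\sum_iw_if_i$ is a sum of independent $[0,1]$ variables, and its mean is $NB^j_t(s)^p$. By Chernoff bounds, except with probability $\zeta$,
$$\text{Test}(s,x)\text{ passes if }B^j_t(s)\le x/2\text{ and fails if }B^j_t(s)\ge x.\tag{7}$$
The second correction reverses any outcome that violates (7).

All thresholds are at least $\tau_0$. The total number of estimates and tests is therefore at most $N_*\ln(1/\zeta)$, for a deterministic $N_*$ that does not depend on $\zeta$ and has $\ln N_*=O(L)$. Set $\zeta=(\beta/(4N_*))^2$. Then $\ln(1/\zeta)=O(L)$, and the real and ideal runs differ with probability at most $N_*\zeta\ln(1/\zeta)\le\beta/4$.

The next two lemmas concern the ideal run. They hold whatever classifiers have been learned.

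**Lemma 3.** *Let $t$ be in block $j$. For all $s$ and $a$,*
$$0\le Q_t^*(s,a)-Q_t(s,a)\le B^j_t(s).\tag{8}$$
*Any action returned by Label$(s,\tau)$ is the unique maximizer of both $Q_t(s,\cdot)$ and $Q_t^*(s,\cdot)$. An action is returned whenever $4B^j_t(s)\le\tau\le|\Delta_t(s)|$.*

*Proof.* By induction, $W$ and each $U^i$ are at most $V^*$. This gives the left inequality.

For a time $u$ in block $i$, comparing both values at the optimal action gives
$$(V_u^*-U^i_u)(s)\le P_{\pi^*_u(s)}(V^*_{u+1}-U^i_{u+1})(s).$$
At a block boundary,
$$V^*_{t_i}-U^{i+1}_{t_i}=(V^*_{t_i}-U^i_{t_i})+G_i,$$
and at the end $V_T^*-U^1_T=0$. Unroll these relations along the policy that takes $a$ at $s$ and then follows $\pi^*$. By (2) and (6),
$$Q_t^*(s,a)-Q_t(s,a)\le\sum_{1\le i<j}E\,G_i(s_{t_i})\le\sum_{1\le i<j}2^{-(j-i)}B^j_t(s)\le B^j_t(s).$$

Put $\Delta_t^*=Q_t^*(\cdot,1)-Q_t^*(\cdot,0)$. The errors in (8) have the same sign, so $|\Delta_t^*-\Delta_t|\le B^j_t$. If Label returns an action, then $|\Delta_t(s)|\ge\tau/2>B^j_t(s)$ by (7). Hence $\hat\Delta$, $\Delta_t(s)$ and $\Delta_t^*(s)$ are nonzero and have the same sign.

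Conversely, if $4B^j_t(s)\le\tau\le|\Delta_t(s)|$, then $|\hat\Delta|\ge3\tau/4$ and the test passes by (7). ∎

Let $e_t(s)$ be the probability that Label, with a random threshold, returns the action other than $\pi_t(s)$. For $t$ in block $j$ define
$$d_t(s)=U^j_t(s)-Q_t(s,\pi_t(s)),\qquad\rho_t=\tau_0+e_t^{1/p}.$$
If $d_t(s)>0$, then $d_t(s)=|\Delta_t(s)|$ and every returned action differs from $\pi_t(s)$. Lemma 3 and (5) then give $e_t(s)\ge d_t(s)^p-\max\{4B^j_t(s),\tau_0\}^p$. In all cases, therefore,
$$d_t\le4B^j_t+\rho_t.\tag{9}$$

Adding (9) over a block would multiply the certificate by the length of the block, and over $J$ blocks these factors would be superpolynomial. Occasional control replaces each of them by a constant. The reason is that the certificate is divided between the two actions, and wherever the classifier errs, both actions are played with positive probability.

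**Lemma 4.** *For every block $j$,*
$$\|G_j\|_{t_j}\le C\,\|B^j_{t_j}\|_{t_j}+\sum_{t_j\le t<t_{j-1}}\|\rho_t\|_t .$$

*Proof.* Drop the superscript $j$. The definition of the certificate and Jensen's inequality give
$$B_t^p=P_0(B_{t+1}^p)+P_1(B_{t+1}^p)\ge(P_0B_{t+1})^p+(P_1B_{t+1})^p.\tag{10}$$

At a state $s$, let $a=\pi_t(s)$. Let $a'$ maximize $Q_t(s,\cdot)$, with $a'=a$ if $d_t(s)=0$. Write $\tilde P=\alpha P_{a'}+(1-\alpha)P_a$, which is the transition operator of a stochastic policy. We have
$$U_t(s)=\alpha Q_t(s,a')+(1-\alpha)\big(Q_t(s,a)+d_t(s)\big),$$
$$W_t(s)\ge\alpha\mathcal T_{a'}W_{t+1}(s)+(1-\alpha)\mathcal T_aW_{t+1}(s).$$
So $F_t=U_t-W_t$ satisfies $F_t\le d_t+\tilde PF_{t+1}$.

We claim that
$$d_t\le\rho_t+C\,(B_t-\tilde PB_{t+1}).$$
If $d_t(s)=0$, this holds because (10) gives $\tilde PB_{t+1}\le B_t$. If $d_t(s)>0$, then $a'\ne a$, and Hölder's inequality with (10) gives $\tilde PB_{t+1}\le\chi B_t$. The claim then follows from (9), since $C(1-\chi)=4$.

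Combining the two inequalities,
$$F_t-CB_t\le\rho_t+\tilde P(F_{t+1}-CB_{t+1}).$$
Since $F_{t_{j-1}}=0$ and $F_{t_j}=G_j$, iteration yields
$$G_j(s)\le CB_{t_j}(s)+\sum_{t_j\le t<t_{j-1}}\tilde E[\rho_t(s_t)\mid s_{t_j}=s],$$
where $\tilde E$ refers to the stochastic policy above. Take norms and apply (3). ∎

*Proof of Theorem 1.* In the ideal run, all problems are clean by Lemma 3. Apply Lemma 1 at each step, conditionally on the later classifiers. Outside an event of probability $\beta/4$, error rates at most $\epsilon$ imply $2^tE^{\rm u}e_t(s_t)\le\xi^p$ for every $t$. Assume this. Then $\|\rho_t\|_t\le2\xi$.

The norm $b_j=\|B^j_t\|_t$ does not depend on $t$, because
$$b_j^p=\sum_{1\le i<j}2^{p(j-i)}\,\|g_i^{1/p}\|_{t_i}^p .$$
In particular $b_1=0$. By (6) and Lemma 4,
$$b_{j+1}\le2\big(b_j+\|g_j^{1/p}\|_{t_j}\big)\le2\big(b_j+\xi+2Cb_j+4T\xi\big)\le\Lambda b_j+10T\xi .$$
Therefore
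$$b_j\le10T\xi\Lambda^J=\frac{\delta}{10T}\qquad\text{for all }j\le J.\tag{11}$$

For $t$ in block $j$, (8) and (9) give
$$V_t^*(s)-Q_t^*(s,\pi_t(s))\le d_t(s)+B^j_t(s)\le5B^j_t(s)+\rho_t(s).$$
Now (1), (3) and (11) yield
$$\eta(\pi^*)-\eta(\pi)\le T\Big(\frac{\delta}{2T}+2\xi\Big)\le\delta .$$
Including the chance that the real and ideal runs differ, the failure probability is at most $\beta/2$.

It remains to count the expected calls in the real run. These bounds do not require any estimate to be correct.

- By Lemma 2 and (5), Flag$_i$ costs $O^*(2^{T-t_i})$.
- Since $2^{pJ}$ is polynomial in $T$, Test$(s,x)$ costs $\sum_i\lceil Nw_i\rceil\,O^*(2^{T-t_i})=O^*(x^{-p}2^{T-t})$.
- Label$(s,\tau)$ therefore costs $O^*(\tau^{-p}2^{T-t})$. By (5), this averages to $O^*(2^{T-t})$.

Step $t$ labels $n_t=O^*(2^tm\gamma^{-2}\delta^{-p})$ states. Multiplying and summing over $t$ gives the stated bound. The number of classifiers is at most $TK$. ∎

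## 4 A Lower Bound

A good learner for clean problems does not allow a much cheaper reduction. The construction places a hidden rewarding leaf, as in [11, 5], below each of many start states.

**Theorem 2.** *Let $T\ge2$, $m\ge5$ and $\delta\le1/(32T)$. There are a family of MDPs and a single learner with the following properties.*

1. *On every clean problem of every member, the learner turns $m$ examples into a classifier of error rate at most $\frac14$, with probability at least $1-e^{-m/7}$.*
2. *Any algorithm that finds a $\delta$-optimal policy with probability at least $\frac34$ on every member makes an expected $\Omega(2^Tm/(T\delta)^2)$ calls on some member.*

*Proof.* Let $d=\lfloor m/5\rfloor$ and $\lambda=8T\delta\le\frac14$. The start state is a uniform index $i\le d$. Before time $T$, a state records $i$ and the actions so far, and pays nothing. A member of the family is specified by strings $z_1,\dots,z_d\in\{0,1\}^T$. The final reward is 0 or 1. Its mean is $\frac12+\lambda$ if the actions spell $z_i$, and $\frac12$ otherwise.

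The optimal action is unique only on prefixes of $z_i$. At a given step, clean labels thus depend on $i$ alone. The learner returns any function of $i$ consistent with its examples. It fails with probability at most $2^d(3/4)^m\le e^{-m/7}$. It is the same for all members, so access to it reveals nothing about the $z_i$.

Now draw the $z_i$ independently and uniformly. Let $H_i$ be the event that one execution of the output policy from $i$ spells $z_i$. A policy's loss is $8\delta$ times its probability of missing the string, so
$$\frac1d\sum_i\Pr[H_i]\ge\frac34\cdot\frac78=\frac{21}{32}.$$

Let $X_i$ count the calls at the last step below $i$, and put $M=\lfloor2^T/(128\lambda^2)\rfloor$. Fix $i$ and the other strings, and halt the algorithm just before $X_i$ would exceed $M$. Compare with the null MDP in which all final rewards below $i$ have mean $\frac12$. Let $x_z$ be the expected number of last-step calls to string $z$ below $i$ in the null MDP, so that $\sum_zx_z\le M$.

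Each such call contributes divergence $-\frac12\ln(1-4\lambda^2)\le4\lambda^2$ between the null MDP and the one with $z_i=z$. By the chain rule and Pinsker's inequality, the two halted runs are within $\sqrt{2\lambda^2x_z}$ in total variation. Averaging over $z$,
$$\Pr[H_i,\ X_i\le M]\le2^{-T}+\sqrt{2\lambda^2M2^{-T}}\le\frac38 .$$
Hence $\sum_i\Pr[X_i>M]\ge\frac9{32}d$, and the expected number of calls is at least $\frac9{32}d(M+1)$. ∎

## 5 Discussion

### 5.1 One Classifier per Step

RLCert outputs a majority vote at each step. A forward pass [20] gives a policy of the form used in [15], with the bound of [15] up to $\delta$, but on clean problems.

For $t=0,\dots,T-1$, draw $\lceil8(m+\ln(4T/\beta))/\xi\rceil$ time-$t$ states by following the new classifiers $c_0,\dots,c_{t-1}$. On each state run Label, still based on $\pi$, at every power of two in $[\xi/2,1]$. Keep the state if an action is returned. Train $c_t$ on the first $m$ examples kept, or set $c_t\equiv0$ if there are fewer.

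**Corollary 1.** *The forward pass costs $O^*(2^Tm/\delta^{p+1})$ further calls in expectation. With probability at least $1-\beta$, the learner receives samples from clean problems only, and error rates at most $\epsilon$ in both passes imply*
$$\eta(\pi^*)-\eta(c_0,\dots,c_{T-1})\le\tfrac{T+1}2\epsilon+\delta .$$

*Proof.* The cost follows from that of Label. Include the new estimates and tests in $N_*$, and define the new problems by the ideal run. They are clean by Lemma 3.

If $|\Delta_t(s)|\ge\max\{8B^j_t(s),\xi\}$, one of the thresholds lies in $[4B^j_t(s),|\Delta_t(s)|]$, and $s$ is kept. A discarded state thus has $|\Delta_t^*|\le9B^j_t+\xi$. By (3) and (11), discarded states contribute at most $\frac{9\delta}{10T}+\xi$ to term $t$ of (1).

If $c_t$ was trained, kept states contribute at most $\frac{T-t}T\epsilon$. Otherwise they contribute at most $\xi$, except with probability $\beta/(4T)$: by a Chernoff bound, this is the most probable it can be to keep fewer than $m$ states when each is kept with probability above $\xi$. Sum over $t$ and use $2T\xi\le\delta/50$. ∎

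### 5.2 Implications

Results about realizable PAC learning now transfer directly to reinforcement learning.

Suppose that at each step some classifier in a class of VC dimension $d$ chooses optimal actions at all states. A member of the class that is consistent with $O(d+\ln(1/\beta'))$ realizable examples has error at most $\frac14$ with probability $1-\beta'$ [3]. Take $\beta'=\beta/(TK)$. Theorem 1 then gives a $\delta$-optimal policy with probability $1-2\beta$ from $O^*(2^Td/\delta^p)$ calls. The only optimization required is to find a consistent classifier, $TK$ times.

For halfspaces over features of polynomial bit length, that optimization is linear programming. An MDP with a linear optimal policy, and in particular one with linear $Q^*$, can therefore be solved in expected time $2^T\mathrm{poly}(d,T,1/\delta,\ln(1/\beta))$, counting one unit per call. No margin, gap or determinism is assumed. The same holds for parities by Gaussian elimination, although no efficient noise-tolerant learner for parities is known.

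These gains have a price. Unlike RLGen, the reduction is adaptive, and the learner must succeed on reweighted distributions that include states an optimal policy never visits. The polynomial in $T$ also has a large degree, which grows as $p$ approaches 2. Can $p=2$ be reached with a polynomial of small degree?

## References

1. J. A. Bagnell, S. Kakade, A. Ng and J. Schneider, "Policy Search by Dynamic Programming", NIPS 2003.
2. C. Beck, A. Jentzen, K. Kleinberg and T. Kruse, "Nonlinear Monte Carlo Methods with Polynomial Runtime for Bellman Equations of Discrete Time High-Dimensional Stochastic Optimal Control Problems", arXiv:2303.03390, 2023.
3. A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth, "Learnability and the Vapnik-Chervonenkis Dimension", Journal of the ACM, 1989.
4. N. Brukhim, E. Hazan and K. Singh, "A Boosting Approach to Reinforcement Learning", NeurIPS 2022.
5. S. Du, S. Kakade, R. Wang and L. Yang, "Is a Good Representation Sufficient for Sample Efficient Reinforcement Learning?", ICLR 2020.
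6. S. Floyd and M. Warmuth, "Sample Compression, Learnability, and the Vapnik-Chervonenkis Dimension", Machine Learning, 1995.
7. Y. Freund, "Boosting a Weak Learning Algorithm by Majority", Information and Computation, 1995.
8. Y. Freund and R. Schapire, "A Decision-Theoretic Generalization of On-Line Learning and an Application to Boosting", Journal of Computer and System Sciences, 1997.
9. M. Giles, "Multilevel Monte Carlo Path Simulation", Operations Research, 2008.
10. S. Kakade and J. Langford, "Approximately Optimal Approximate Reinforcement Learning", ICML 2002.
11. M. Kearns, Y. Mansour and A. Ng, "A Sparse Sampling Algorithm for Near-Optimal Planning in Large Markov Decision Processes", IJCAI 1999.
12. M. Kearns, Y. Mansour and A. Ng, "Approximate Planning in Large POMDPs via Reusable Trajectories", NIPS 12, 2000.
13. A. Krishnamurthy, G. Li and A. Sekhari, "The Role of Environment Access in Agnostic Reinforcement Learning", arXiv:2504.05405, 2025.
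14. M. Lagoudakis and R. Parr, "Reinforcement Learning as Classification: Leveraging Modern Classifiers", ICML 2003.
15. J. Langford and B. Zadrozny, "Reducing T-step Reinforcement Learning to Classification", manuscript.
16. J. Langford and B. Zadrozny, "Relating Reinforcement Learning Performance to Classification Performance", ICML 2005.
17. A. Lazaric, M. Ghavamzadeh and R. Munos, "Analysis of Classification-based Policy Iteration Algorithms", Journal of Machine Learning Research, 2016.
18. R. Munos, "Performance Bounds in $L_p$-norm for Approximate Value Iteration", SIAM Journal on Control and Optimization, 2007.
19. C.-H. Rhee and P. Glynn, "Unbiased Estimation with Square Root Convergence for SDE Models", Operations Research, 2015.
20. S. Ross and J. A. Bagnell, "Efficient Reductions for Imitation Learning", AISTATS 2010.
21. Y. Syed and G. Wang, "Optimal Randomized Multilevel Monte Carlo for Repeatedly Nested Expectations", ICML 2023.
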